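\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\def\W{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\form}[3]{\langle #1,#2\rangle_{#3}}

\title{Learning Mixtures of Markov Chains with One Eigendecomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of Markov chains models trails that come from several unobserved types of users. Spaeh and Tsourakakis~\cite{ST23} showed that, under non-degeneracy conditions, such a mixture can be reconstructed from its distribution of trails of length 3, even if some chains are disconnected. Their proof sorts the states into classes of companions, solves an eigenproblem for each class, and assembles the partial solutions.

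We give a shorter proof that treats all states together. The trail distribution determines a space of $n\times n$ matrices and an inner product on it. The connected components of the chains form an orthogonal basis of this space, and they are the eigenvectors of one explicit operator. The argument uses only elementary linear algebra and does not need companions. We also show by example that the one ambiguity left by both algorithms, the grouping of components into chains, is unavoidable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chains are a standard model for the trails that people leave when they browse the Web or listen to music. When different groups of people follow different chains and the groups are not observed, we face the problem of learning a mixture.

Formally, a mixture $\M$ consists of $L$ stochastic matrices $M^1,\dots,M^L\in\R^{n\times n}$ and starting probabilities $s^\ell_i$, for $\ell\in[L]$ and $i\in[n]$, with total sum $1$. A \emph{3-trail} $i\to j\to k$ has probability
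\[
  p(i,j,k)\coloneqq\sum_{\ell=1}^L s^\ell_i M^\ell_{ij}M^\ell_{jk},
\]
and the task is to compute $\M$ from $p$.

Gupta, Kumar and Vassilvitskii~\cite{GKV16} solved this problem under a rank condition that forces every chain to be connected. Spaeh and Tsourakakis~\cite[Theorem~1]{ST23} extended the result to disconnected chains, and later applied their theorem to continuous-time mixtures~\cite{ST24}. Related identification questions are studied in econometrics~\cite{KS09,HJ23}, and long trails can be clustered directly~\cite{KTT23,LJPY25}. The only earlier proof of the theorem of~\cite{ST23} that we know of is the original one.

In summary, this note contributes the following.
\begin{itemize}
\item We prove the theorem of~\cite{ST23} from two short lemmas and one eigendecomposition. The proof is constructive, and it is the same for connected and disconnected chains.
\item We drop the requirement that every state has a companion, and we make precise the sense in which a disconnected mixture can be reconstructed.
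\end{itemize}

\paragraph{Outline}
Section~\ref{sec:prelim} recalls the setting, defines the objects used in our proof, and compares them with earlier work. Section~\ref{sec:method} states and proves the theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:example} contains an example.

\section{Theoretical preliminaries}
\label{sec:prelim}

\paragraph{Notation}
We write $A(i,j)$ for an entry of a matrix, $A^\top$ for its transpose and $A^\dagger$ for its pseudoinverse. The all-ones vector is $\mathbf 1$. Starting probabilities are positive throughout, as in~\cite{ST23}, where the theorem divides by them. Table~\ref{tab:sym} lists the main symbols.

\begin{table}[t]
\caption{Symbols}
\label{tab:sym}
\centering\small
\begin{tabular}{rll}
\toprule
Symbol & Size & Meaning\\
\midrule
$O_j$ & $n\times n$ & Probabilities of the 3-trails with middle state $j$.\\
$P_j$, $Q_j$ & $L\times n$ & Probabilities of a first step into $j$ and out of $j$, by chain.\\
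$S_j$ & $L\times L$ & Starting probabilities of $j$, on the diagonal.\\
$\A$ & $2Ln\times n^2$ & Shuffle matrix.\\
\midrule
$\ell_q$, $C_q$, $\xi_q$ & & Chain, state set and indicator vector of component $q\in[r]$.\\
$W_q$ & $n\times n$ & Flow of component $q$.\\
$\W$, $\form{\cdot}{\cdot}{t}$ & & Matrix space and bilinear form computed from $p$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The GKV and ST papers~\cite{GKV16,ST23}}

The definitions in this subsection come from these two papers. We use none of their results.

\paragraph{The trail matrices}
For each state $j$, let
\[
  O_j(i,k)\coloneqq p(i,j,k),\qquad
  P_j(\ell,i)\coloneqq s^\ell_iM^\ell_{ij},\qquad
  Q_j(\ell,k)\coloneqq s^\ell_jM^\ell_{jk},
\]
and $S_j\coloneqq\diag(s^1_j,\dots,s^L_j)$. The definition of $p$ then reads
\begin{equation}
\label{eq:factor}
  O_j=P_j^\top S_j^{-1}Q_j .
\end{equation}

\paragraph{The shuffle matrix $\A$}
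Split a vector $v\in\R^{2Ln}$ into blocks $a_1,\dots,a_n,b_1,\dots,b_n\in\R^L$. The shuffle matrix has one column for each pair of states and is defined by
\[
  (v^\top\A)_{(i,j)}\coloneqq(b_j^\top P_j)_i-(a_i^\top Q_i)_j .
\]
Its \emph{co-kernel} is the space of all $v$ with $v^\top\A=0$.

\paragraph{Components}
The bipartite graph $G^\ell$ has vertices $j^+$ and $j^-$ for each state $j$, and an edge $\{i^+,j^-\}$ whenever $M^\ell_{ij}>0$. A mixture is \emph{companion-connected} if for each state $j$ there is another state $i$, its companion, such that $j^+$, $j^-$ and $i^-$ are connected in every $G^\ell$.

We will assume only that $j^+$ and $j^-$ are always connected. Each connected component of $G^\ell$ then consists of both copies of some set of states. Number the components of all $L$ graphs by $q\in[r]$, and let component $q$ belong to chain $\ell_q$ and have state set $C_q\subseteq[n]$. Its \emph{indicator vector} $\xi_q\in\R^{2Ln}$ has $a_j(\ell_q)=b_j(\ell_q)=1$ for $j\in C_q$, and all other entries zero.

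\subsection{New Definitions and Comparison to~\cite{ST23}}

\paragraph{Flows}
The \emph{flow} of component $q$ is the $n\times n$ matrix
\[
  W_q(i,j)\coloneqq
  \begin{cases}
    s_i^{\ell_q}M^{\ell_q}_{ij}&\text{if } i,j\in C_q,\\
    0&\text{otherwise.}
  \end{cases}
\]
No transition of chain $\ell_q$ enters or leaves $C_q$. Hence, for $j\in C_q$,
\begin{equation}
\label{eq:rows}
  \text{row $j$ of $W_q$}=\text{row $\ell_q$ of $Q_j$},\qquad
  \text{column $j$ of $W_q$}=\text{column $\ell_q$ of $P_j^\top$},
\end{equation}
while for $j\notin C_q$ this row and this column are zero.

\paragraph{A space and a form}
We look for the flows in the space
\[
  \W\coloneqq\left\{X\in\R^{n\times n}\;\middle|\;
  \begin{array}{l}
  \text{for all $j$, row $j$ of $X$ is in the row space of $O_j$}\\
  \text{and column $j$ of $X$ is in the column space of $O_j$}
  \end{array}\right\}.
\]
For $t\in\R$, we equip it with the bilinear form
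\begin{equation}
\label{eq:form}
  \form XYt\coloneqq\sum_{j=1}^n t^j\cdot(XO_j^\dagger Y)(j,j).
\end{equation}
Both the space and the form depend only on $p$.

\paragraph{Regroupings}
Call an assignment $g\colon[r]\to[L]$ \emph{valid} if, for each $\ell$, the sets $C_q$ with $g(q)=\ell$ partition $[n]$. Moving each component $q$ to chain $g(q)$, along with its starting and transition probabilities, gives a mixture that we call a \emph{regrouping} of $\M$. A trail never leaves the component in which it starts, so all regroupings have the same trail distribution, for every trail length.

Reconstruction must therefore be understood up to regrouping. This is also what Algorithm~1 of~\cite{ST23} achieves, since it picks an arbitrary valid assignment. If at most one chain is disconnected, a regrouping only reorders the chains. In general it can do more, even under all the hypotheses of~\cite{ST23}; see Appendix~\ref{sec:example}.

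\paragraph{What is new here}
The space $\W$ is a coordinate-free version of the co-kernel computed in~\cite{GKV16,ST23}. In their coordinates, the coefficient of $t^j$ in~\eqref{eq:form} is the $r\times r$ matrix $Z'_j(Y'_j)^\top$, and both papers diagonalize the matrix of one state against that of another. These matrices have rank $L$, so they are singular as soon as a chain is disconnected. For this reason, the proof in~\cite{ST23} needs two lemmas that recognize companions, an eigendecomposition for each class of companions, and a step that assembles a global change of basis from the pieces.

Our observation is that the sum over \emph{all} states is positive definite, however the chains are disconnected. This replaces those three steps by a single eigendecomposition. Moreover, in $\W$ the eigenvectors are the flows themselves, so there are no local changes of basis to undo. The idea of diagonalizing two weighted sums of matrices against each other is classical and is usually attributed to Jennrich~\cite{Har70,LRA93}. Taking a positive definite moment as the inner product is the whitening step of tensor methods~\cite{AGHKT14}. We prove the little that we need of both.

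\section{Proposed method}
\label{sec:method}

A flow determines its component: the non-zero rows give the states, their sums give the starting probabilities, and the normalized rows give the transition probabilities. It therefore suffices to find the flows.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{enumerate}
\item[(i)] $j^+$ and $j^-$ are connected in $G^\ell$ for all $j\in[n]$ and $\ell\in[L]$,
\item[(ii)] the indicator vectors $\xi_1,\dots,\xi_r$ span the co-kernel of $\A$, and
\item[(iii)] for all states $i\ne j$, the $L$ ratios $s^\ell_i/s^\ell_j$ are distinct.
\end{enumerate}
Then, given only the 3-trail distribution, Algorithm~\ref{alg:main} computes $L$, $r$ and every component of $\M$ with its starting and transition probabilities, and it returns $\M$ up to regrouping.
\end{theorem}

Every companion-connected mixture satisfies (i), and the other two conditions are those of~\cite[Theorem~1]{ST23}. Theorem~\ref{thm:main} thus contains that result. The proof has four steps.
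\begin{enumerate}
\item \emph{Co-Kernel}: The flows are a basis of $\W$.
\item \emph{Orthogonality}: Every form $\form\cdot\cdot t$ is diagonal in this basis.
\item \emph{Eigendecomposition}: Two of these forms determine the basis.
\item \emph{Merging Components}: A valid assignment turns the flows into chains.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Reconstruction from flows}
\label{alg:main}
\KwData{3-trail distribution $p$}
\KwResult{Mixture $\M$, up to regrouping}
Compute a basis $X_1,\dots,X_r$ of $\W$, and set $L\gets\rank O_1$\;
Let $H_t$ be the $r\times r$ matrix with entries $H_t(\alpha,\beta)=\form{X_\alpha}{X_\beta}t$\;
Choose $t$ such that $H_1^{-1}H_t$ has $r$ distinct eigenvalues, with eigenvectors $z_1,\dots,z_r$\;
\For{$q\in[r]$}{
  $X\gets\sum_\alpha z_q(\alpha)X_\alpha$\;
  $W_q\gets\big(\mathbf 1^\top X\mathbf 1/\form XX1\big)\cdot X$\;
}
Read off the components from $W_1,\dots,W_r$ and group them by any valid assignment\;
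\end{algorithm}

\subsection{Co-Kernel}

\begin{lemma}
\label{lem:basis}
All $P_j$ and $Q_j$ have rank $L$, and $W_1,\dots,W_r$ is a basis of $\W$.
\end{lemma}

\begin{proof}
Every indicator vector has $a_j=b_j$ for all $j$, so by (ii) every vector in the co-kernel does. If $u^\top Q_j=0$, then the vector with $a_j=u$ and all other blocks zero is in the co-kernel, and so $u=b_j=0$. Thus $Q_j$ has rank $L$. Exchanging the roles of $a_j$ and $b_j$ gives the same for $P_j$.

It now follows from~\eqref{eq:factor} that $O_j$ has the row space of $Q_j$ and the column space of $P_j^\top$. Hence $X\in\W$ if and only if there is a vector $v=(a_1,\dots,a_n,b_1,\dots,b_n)$ with
\[
  X(i,j)=(a_i^\top Q_i)_j=(b_j^\top P_j)_i\qquad\text{for all } i,j.
\]
The second equality says exactly that $v^\top\A=0$. So $v\mapsto X$ is a linear map from the co-kernel onto $\W$, and it is injective because each $Q_i$ and each $P_j$ has independent rows. By~\eqref{eq:rows}, it sends $\xi_q$ to $W_q$. Finally, the $\xi_q$ are a basis of the co-kernel, since they span it and have disjoint non-empty supports.
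\end{proof}

\subsection{Orthogonality}

We collect the starting probabilities of component $q$ in the polynomial $f_q(t)\coloneqq\sum_{j\in C_q}s_j^{\ell_q}\,t^j$.

\begin{lemma}
\label{lem:orth}
We have $\form{W_q}{W_q}t=f_q(t)$, and $\form{W_q}{W_{q'}}t=0$ for $q\ne q'$.
\end{lemma}

\begin{proof}
Substituting~\eqref{eq:factor} into $O_jO_j^\dagger O_j=O_j$ gives
\[
  P_j^\top S_j^{-1}\big(Q_jO_j^\dagger P_j^\top\big)S_j^{-1}Q_j=P_j^\top S_j^{-1}Q_j .
\]
By Lemma~\ref{lem:basis}, we can cancel $P_j^\top$ on the left and $Q_j$ on the right, which yields $Q_jO_j^\dagger P_j^\top=S_j$. By~\eqref{eq:rows}, the entry $(W_qO_j^\dagger W_{q'})(j,j)$ therefore equals $S_j(\ell_q,\ell_{q'})$ if $j\in C_q\cap C_{q'}$, and is zero otherwise. The claim follows because $S_j$ is diagonal and two different components that share a state belong to different chains.
\end{proof}

\subsection{Eigendecomposition}

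Since $f_q(1)>0$, the two lemmas show that $\form\cdot\cdot1$ is an inner product on $\W$. So there is a unique linear operator $T_t$ on $\W$ with $\form X{T_tY}1=\form XYt$ for all $X,Y\in\W$. Its matrix in the basis $X_1,\dots,X_r$ is $H_1^{-1}H_t$. Both forms are diagonal in the basis of flows, so
\[
  T_tW_q=\frac{f_q(t)}{f_q(1)}\,W_q .
\]

We claim that the $r$ polynomials $f_q/f_q(1)$ are distinct. Otherwise, two components $q\neq q'$ have the same state set $C$ and proportional starting probabilities on $C$. They belong to different chains, so (iii) rules out $|C|\ge2$. If $|C|=1$, then $W_q$ and $W_{q'}$ are supported on the same single entry, which contradicts their linear independence.

Two distinct polynomials of degree at most $n$ agree in at most $n$ points. Hence $T_t$ has $r$ distinct eigenvalues for all but at most $n\binom r2$ values of $t$. A uniformly random $t\in[0,1]$ works with probability $1$, and at least one of the integers $1,\dots,n\binom r2+1$ works. For such a $t$, the eigenspaces of $T_t$ are exactly the lines spanned by the flows.

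It remains to fix the scale. An eigenvector $X=cW_q$ satisfies $\mathbf 1^\top X\mathbf 1=cf_q(1)$ and $\form XX1=c^2f_q(1)$, so
\[
  W_q=\frac{\mathbf 1^\top X\mathbf 1}{\form XX1}\,X .
\]

\subsection{Merging Components}

We now know all flows and hence all components. We also know $r=\dim\W$ and $L=\rank O_1$ by Lemma~\ref{lem:basis} and~\eqref{eq:factor}. As in~\cite{ST23}, we finish by searching for a valid assignment. One exists, namely $q\mapsto\ell_q$, and each one gives a regrouping of $\M$. This proves Theorem~\ref{thm:main}.\qed

\medskip
No further information about $\M$ can be drawn from $p$ and the hypotheses. Indeed, by the theorem, every mixture that satisfies (i)--(iii) and has 3-trail distribution $p$ is a regrouping of $\M$. By listing the regroupings and keeping those that satisfy the hypotheses, we obtain exactly these mixtures. In particular, we can recover $\M$ up to the order of its chains whenever it is determined to that extent.

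\subsection{Running Time}

We count arithmetic operations, charge $O(d^3)$ for a singular value decomposition (SVD) or eigendecomposition in dimension $d$, and choose $t$ at random. The SVDs of the $O_j$ cost $O(n^4)$. Express row $j$ and column $j$ of $X$ in the $L$ leading right and left singular vectors of $O_j$. Then $\W$ is given by $n^2$ linear equations in $2Ln$ unknowns, each with at most $2L$ non-zero coefficients. We form and solve the normal equations in time $O(n^3L^3)$.

In these coordinates,~\eqref{eq:form} is a sum of $Ln$ terms. So computing $H_1$, $H_t$, the eigenvectors and the flows takes time $O(r^2Ln+r^3+rLn^2)$. Since $r\le Ln$, we obtain all components in time $O(n^4+n^3L^3)$, which is within the corresponding bound $O(n^5+n^3L^3)$ of~\cite{ST23}. The final search through at most $L^r$ assignments is the same as theirs.

\section{Conclusion}
\label{sec:concl}

The theorem of Spaeh and Tsourakakis follows from two facts: the flows are a basis of a space that we can compute, and they are orthogonal for a family of forms that we can compute. Condition (iii) served only to separate eigenvalues. The proof therefore goes through whenever no two components have both the same state set and proportional starting probabilities on it. Like the original theorem, our result concerns the exact 3-trail distribution. We have not studied how Algorithm~\ref{alg:main} behaves under sampling noise, where weights other than $t^j$ may be preferable.

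\appendix

\section{Appendix (Example)}
\label{sec:example}

This example illustrates the reconstruction and shows that ``up to regrouping'' cannot be replaced by ``up to the order of the chains'', either here or in~\cite{ST23}. Let $n=8$, $L=2$ and
\[
  E=\frac12\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\qquad
  F=\frac12\begin{pmatrix}0&0&1&1\\1&0&0&1\\1&1&0&0\\0&1&1&0\end{pmatrix}.
\]
Take the block diagonal chains $M^1=\diag(E,E)$ and $M^2=\diag(F,F)$, with $s^1_i=1/44$ and $s^2_i=i/44$.

\paragraph{The hypotheses}
The bipartite graphs of $E$ and $F$ are 8-cycles. So each chain has two components, with state sets $\{1,\dots,4\}$ and $\{5,\dots,8\}$, and the mixture is companion-connected. The co-kernel of $\A$ is given by the equations
\[
  \sum_{\ell=1}^2 s^\ell_iM^\ell_{ij}\big(b_j(\ell)-a_i(\ell)\big)=0\qquad\text{for all } i,j.
\]
Since $M^1$ and $M^2$ have disjoint supports, these equations say that $a_i(\ell)=b_j(\ell)$ for each edge $\{i^+,j^-\}$ of $G^\ell$. This gives (ii). The two ratios in (iii) are $1$ and $i/j$, which differ for $i\ne j$.

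\paragraph{The reconstruction}
The space $\W$ has dimension $r=4$, and $T_t$ has the eigenvalues
\[
  \frac14\sum_{j=1}^4t^j,\qquad
  \frac14\sum_{j=5}^8t^j,\qquad
  \frac1{10}\sum_{j=1}^4jt^j,\qquad
  \frac1{26}\sum_{j=5}^8jt^j .
\]
For $t=2$ these are $15/2$, $120$, $49/5$ and $1744/13$. They are distinct, so the eigenvectors of $T_2$ give all four flows.

\paragraph{The ambiguity}
Exchange the two components on $\{5,\dots,8\}$, along with their starting probabilities. The new chains are $\diag(E,F)$ and $\diag(F,E)$, and neither equals $M^1$ or $M^2$. By the argument above, the new mixture is companion-connected and satisfies (ii). It also satisfies (iii), because its quotients $s^2_i/s^1_i$ are the distinct numbers $1,2,3,4,\frac15,\frac16,\frac17,\frac18$. Both mixtures therefore meet every hypothesis of~\cite[Theorem~1]{ST23}, and they have the same trail distribution for every trail length.

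\end{document}
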